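# The Round Complexity of Decentralized Hierarchical Convex Optimization with Sparse Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many rounds of communication are needed to solve a class of hierarchical constrained convex optimization problems on networks of arbitrary size. The variables are bounded, and the constraints are linear inequalities of bounded degree whose coefficient patterns come from a fixed finite list. There are $m$ separable convex objectives, minimized one after another. Each summand is smooth, and strongly convex away from its interval of minimizers, with uniform constants. We prove that the optimal worst-case root-mean-square distance to the solution set after $T$ rounds obeys one of three laws, which can be read off from the list. It is $T^{-1+o(1)}$ for every fixed $m$, or it is of exact order $T^{-1/2^{m-1}}$, or it does not tend to zero. One algorithm, which exchanges single numbers between neighbors, attains the first two rates. The lower bounds hold for all randomized algorithms with unlimited messages and computation. For bounded-degree network utility maximization with tiers of rate demands, each tier squares the number of rounds as soon as three sources may share a link.

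**Keywords** decentralized optimization · error bound · hierarchical constrained convex optimization · local algorithm · lower bound · network resource allocation

**Mathematics Subject Classification** 65K05 · 68W15 · 90C25

## 1 Introduction

Hierarchical constrained convex optimization describes decisions made under ranked requirements [6, 7, 10, 12]. In a communication network, for example, the link capacities must be respected, the rate demands should then be met as closely as possible, and any remaining freedom is used to maximize utility [11, 12].

The problem studied here has $m+1$ stages. The first stage is a sparse system of linear inequalities, that is, a common fixed point problem for projections that each involve a few variables. Each later stage minimizes a separable convex function over the solution set of the preceding stage. The case $m=2$ is a triple-hierarchical problem.

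Iiduka [12] sought a decentralized method for triple-hierarchical problems that needs no unverifiable conditions, and proposed deeper hierarchies as a topic for future work. His method passes the whole decision vector through all agents in every iteration. In a large network one wants more: agents should talk only to their neighbors, and the time needed for a given accuracy should not grow with the network. Guarantees of this kind are known for single-level packing and covering problems [13, 16]. For a hierarchy, the difficulty is that the feasible set of each level is known only approximately, and its errors can accumulate across the network.

We therefore ask which hierarchies can be solved in a number of rounds independent of the network size, and what each additional level costs.

Our main result (Theorem 4.2) answers both questions under Assumption 3.1. This assumption requires bounded variables, bounded degree, and separable levels whose summands are uniformly smooth and uniformly strongly convex away from their minimizers. The coefficient patterns of the constraints come from a finite list, called a *signature*. Let $E_m(T)$ be the smallest worst-case root-mean-square distance to the solution set that can be achieved in $T$ rounds. There are exactly three possibilities.

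| Signature | One-sort example | $E_m(T)$ |
|---|---|---|
| acyclic and balanced | $x+y\le b$ | $T^{-1+o(1)}$ for each fixed $m$ |
| acyclic, not balanced | $x+y+z\le b$, or $x+2y\le b$ | $\Theta(T^{-1/2^{m-1}})$, uniformly in $m$ |
| not acyclic | $x-y\le b$ | $\Theta(1)$ |

Acyclicity is a condition on the signs of the coefficients, and balance is a condition on their number and moduli (Subsection 2.2). Both can be checked in advance. Algorithm 1 attains the rates in the first two rows without a Slater condition or an assumed error bound.

We also apply the result to network utility maximization (NUM) with compoundable rate demands, for bounded data and bounded degree (Corollary 4.1). If three sources may share a link, accuracy $\epsilon$ takes $\Theta(\epsilon^{-1})$ rounds without demands, $\Theta(\epsilon^{-2})$ rounds for the triple-hierarchical problem of [12], and $\Theta(\epsilon^{-4})$ rounds with two tiers of demands. If at most two sources share a link, any fixed number of tiers takes $\epsilon^{-1-o(1)}$ rounds.

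Section 2 collects definitions. Section 3 formulates the problem and discusses earlier work. Section 4 contains the algorithm, the theorems, their proofs, and the application. Section 5 lists open questions.

## 2 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_D$ for the metric projection onto $D$, and $t_+:=\max\{t,0\}$. A *box* is a product of nonempty compact intervals. In a problem with $N$ variables, we put
$$\|u\|_p:=\Big(\frac1N\sum_i|u_i|^p\Big)^{1/p},\qquad \mathrm d_p(y,X):=\min_{x\in X}\|y-x\|_p .$$
The factor $1/N$ is also used for vectors indexed by constraints. For vectors indexed by variables, $\|u\|_p$ is nondecreasing in $p$.

### 2.1 Convexity and accelerated gradient steps

For $L\ge1$, let $\mathcal F_L$ consist of the differentiable functions $f\colon\mathbb R\to\mathbb R$ with $|f'(0)|\le L$ that have the following property. There is a nonempty closed interval $I$ on which $f'=0$, and $\pi:=\mathrm{Id}-P_I$ satisfies
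$$\pi(s)-\pi(t)\le f'(s)-f'(t)\le L\big(\pi(s)-\pi(t)\big)\qquad(s\ge t).\tag{1}$$
The map $\pi$ is nondecreasing and nonexpansive. Hence $f$ is convex, $I=\operatorname{argmin}f$, $f'$ is $L$-Lipschitz, and $|f'|\le2L$ on $[-1,1]$.

The class contains the zero function and the functions $\frac12\mathrm d(\cdot,I)^2$ with $I\cap[-1,1]\neq\emptyset$. It also contains every $f$ with $1\le f''\le L$ and $|f'(0)|\le L$.

**Proposition 2.1** [4, Theorem 4.4] *Let $\Phi$ be convex with a $\Lambda$-Lipschitz gradient, and let $y$ minimize $\Phi$ over a closed convex set $D$. Starting from $\bar u_1=u_0$ and $s_1=1$, define*
$$u_t:=P_D\Big(\bar u_t-\frac{\nabla\Phi(\bar u_t)}{\Lambda}\Big),\quad s_{t+1}:=\frac{1+\sqrt{1+4s_t^2}}2,\quad \bar u_{t+1}:=u_t+\frac{s_t-1}{s_{t+1}}(u_t-u_{t-1}).$$
*Then $\Phi(u_t)-\Phi(y)\le2\Lambda|u_0-y|^2/(t+1)^2$.*

If $\Phi$ is also $\tau$-strongly convex, then $\Phi(u_t)-\Phi(y)\ge\frac\tau2|u_t-y|^2$. Thus $\lceil4\sqrt{\Lambda/\tau}\rceil$ iterations at least halve the distance to $y$. We call such a run a *halving cycle*.

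### 2.2 Signatures

A *signature* $\Gamma$ consists of a finite set of *sorts* and a finite nonempty set of *types*. A type is a list $((\sigma_1,a_1),\dots,(\sigma_q,a_q))$ with $q\ge2$, where the $\sigma_i$ are sorts and the $a_i$ are nonzero reals. A *row* of this type is an inequality
$$a_1x_{v_1}+\dots+a_qx_{v_q}\le b,$$
where $v_1,\dots,v_q$ are distinct variables of sorts $\sigma_1,\dots,\sigma_q$, and $b\in\mathbb R$ is arbitrary. Let $q_{\max}$ be the largest length of a type, and let $a_{\min}$ and $a_{\max}$ be the extreme moduli of the coefficients.

The *implication digraph* of $\Gamma$ has two vertices, $(\sigma,+)$ and $(\sigma,-)$, for each sort $\sigma$. For each type and each ordered pair of distinct positions $i,i'$, it has the arc
$$(\sigma_i,\operatorname{sign}a_i)\longrightarrow(\sigma_{i'},-\operatorname{sign}a_{i'}).$$
An arc records that moving one variable in one direction can force another variable to move. The construction is modeled on the implication graph for 2-satisfiability [2].

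- $\Gamma$ is *acyclic* if this digraph has no directed cycle. Loops count as cycles.
- $\Gamma$ is *balanced* if every type has length 2 and there are weights $\kappa_\sigma>0$ such that $|a_1|/\kappa_{\sigma_1}=|a_2|/\kappa_{\sigma_2}$ for every type.

With one sort, $\Gamma$ is acyclic exactly when all coefficients have the same sign, that is, for packing constraints or for covering constraints. Several sorts allow more. For example, rows $\sum_sx_s-y_l\le b_l$ with rates $x_s$ and adjustable capacities $y_l$ form an acyclic signature.

## 3 Multiple-hierarchical constrained convex optimization problem

Fix a signature $\Gamma$, an integer $\Delta\ge3$, and $L\ge1$.

**Assumption 3.1**

- (A1) Each variable $v\in\{1,\dots,N\}$ has a sort and a nonempty closed interval $B_{0,v}\subset[-1,1]$. We put $B_0:=\prod_vB_{0,v}$.
- (A2) Every row of the system $Ax\le b$ has a type in $\Gamma$, every variable occurs in at most $\Delta$ rows, and $X_0:=\{x\in B_0:Ax\le b\}$ is nonempty.
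- (A3) For $k=1,\dots,m$, we have $F_k(x)=\sum_vf_{k,v}(x_v)$ with $f_{k,v}\in\mathcal F_L$.

We write $I_{k,v}$ and $\pi_{k,v}$ for the interval and the map associated with $f_{k,v}$, and put $\pi_k(x):=(\pi_{k,v}(x_v))_v$.

**Problem 3.1** *Under Assumption 3.1, find a point of $X_m$, where*
$$X_k:=\operatorname*{argmin}_{x\in X_{k-1}}F_k(x)\qquad(k=1,\dots,m).$$

The communication graph has a node for each variable and for each row, and joins each row to its variables. Variable $v$ knows $B_{0,v}$ and $f_{1,v},\dots,f_{m,v}$. Row $j$ knows its coefficients and $b_j$. All nodes know $\Gamma,\Delta,L,m$, and $T$.

A *$T$-round algorithm* performs $T$ synchronous exchanges of messages between neighbors, after which each variable outputs a number $z_v$. As in the LOCAL model [14], messages and computation are unrestricted. We even allow shared randomness and knowledge of the whole graph. Define
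$$E_m(T):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm d_2(z,X_m),$$
where the supremum is over instances of Problem 3.1 of all sizes $N$.

### 3.1 Problems related to Problem 3.1 and their algorithms

The set $X_0$ is the common fixed point set of the projections onto $B_0$ and onto the half-spaces given by the rows. The set $X_1$ solves the variational inequality for $\nabla F_1$ over $X_0$. Thus, for $m=2$ and strongly convex $F_2$, Problem 3.1 is a triple-hierarchical problem in the sense of [10, 12].

The convergence theorem in [10] assumes a condition on the iterates, and the multilevel proximal method of Cabot [6] assumes a growth condition. Fixed point iterations for three or more levels are studied in [20], and the stability of lexicographic maximization in [1]. These works do not address communication rounds.

Theorem 4.1 in the manuscript version of [12] asserts convergence without such conditions, but it does not hold as stated there. In its notation, take $T_1=\mathrm{Id}$, $A_1(x)=x$, and $f_1(x)=(x-1)^2/2$ on $\mathbb R$, so that the solution is $0$. The iteration is
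$$x_{n+1}=(1-\lambda_n)\big(x_n-\alpha_n(x_n-1)\big).$$
Hence $|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+\lambda_n$ for large $n$. The prescribed conditions $\sum\alpha_n=\infty$ and $\lambda_n/\alpha_n\to0$ give $x_n\to1$. We make no use of that theorem.

For a single level, local approximation of the optimal value is well developed for packing and covering programs [13, 16] and for fair packing [8]. Beck, Nedić, Ozdaglar, and Teboulle [3] obtained an $O(1/T)$ rate for the iterates in NUM with strongly concave utilities. Our upper bound for NUM with $m=1$ is essentially theirs.

Rebeschini and Tatikonda [17] study the decay of sensitivity under equality constraints. Shin, Anitescu, and Zavala [21] prove exponential decay under second-order sufficiency and linear independence of the active constraints. Their constants are independent of the size when these conditions hold uniformly, which fails even for a long path of active rows $x_v+x_{v+1}\le b_v$.

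Classification by constraint types follows the example of Schaefer [19]. Exponents of the form $2^{-d}$ occur in Sturm's error bound for linear matrix inequalities [22]. In our setting every $X_k$ is a polyhedron, and the exponent arises only because the bound must hold for all network sizes. We are not aware of earlier matching bounds on communication rounds for hierarchies of arbitrary depth.

## 4 Local optimization algorithm

From now on, $c$ and $C$ denote positive constants that depend only on $\Gamma,\Delta,L$, and the exponent $p$ when one is present. They may change from line to line. Further dependence is shown by subscripts.

Given $M>0$ and $\rho\ge1$, let $H_\rho$ be the convex function with
$$H_\rho(0)=0,\qquad H_\rho'(s)=\min\{M+1,\rho s_+\}.$$
Algorithm 1 combines this smoothed exact penalty [15] with proximal steps [18]. After each level, every variable shrinks its own interval.

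**Algorithm 1** Local algorithm for Problem 3.1

**Require:** $n\ge1$, $M>0$, $\tau\in(0,1]$, and positive integers $R_1,\dots,R_n$

1. Set $D\leftarrow B_0$ and choose $z\in D$.
2. For $k=1,\dots,m$, perform (a) and then (b).
   - (a) For $i=1,\dots,n$, set $\rho:=4^i$ and
   $$\Phi(x):=F_k(x)+\sum_jH_\rho\big((Ax-b)_j\big)+\frac\tau2|x-z|^2.\tag{2}$$
   Starting at $z$, run $R_i$ halving cycles for this $\Phi$ over $D$, and replace $z$ by the result.
   - (b) For every $v$, set $D_v\leftarrow D_v\cap\big(I_{k,v}+\pi_{k,v}(z_v)\big)$.
3. Output $z$.

Step (b) keeps $z$ in $D$, so $D$ remains a box. In the halving cycles we use the Lipschitz bound $\Lambda:=L+1+\rho\Delta q_{\max}a_{\max}^2$.

One gradient evaluation takes two rounds. The variables send their values to their rows, and row $j$ returns $a_{jv}H_\rho'((Ax-b)_j)$ to variable $v$. Every message is one number, and no node needs to know $N$ or the graph.

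Call an even integer $p\ge2$ *admissible* if $p=2$ or $\Gamma$ is balanced.

**Theorem 4.1** *Let $\Gamma$ be acyclic and $p$ admissible. There are parameters $M,\tau,(R_i)_{i\ge1}$, depending only on $\Gamma,\Delta,L,p$, such that, under Assumption 3.1, the output of Algorithm 1 satisfies*
$$\mathrm d_p(z,X_m)\le C\,2^{-n(1-1/p)^{m-1}}\qquad(m,n\ge1).$$
*The algorithm uses at most $Cm2^n$ rounds if $p=2$, and at most $Cmn2^n$ rounds otherwise.*

The main result shows that these exponents are optimal and that acyclicity is necessary.

**Theorem 4.2** *Under Assumption 3.1, the following hold for all integers $m,T\ge1$.*

(i) *If $\Gamma$ is acyclic and balanced, then for every $\theta\in(0,1)$,*
$$c\,T^{-1}\le E_m(T)\le C_{m,\theta}\,T^{-\theta}.$$

(ii) *If $\Gamma$ is acyclic and not balanced, then*
$$c\,T^{-1/2^{m-1}}\le E_m(T)\le C\,T^{-1/2^{m-1}}.$$

(iii) *If $\Gamma$ is not acyclic, then $c\le E_m(T)\le2$.*

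*The lower bounds hold on instances with a unique solution. These instances have at most $CT$ variables in* (i) *and* (iii), *and at most $C2^mT$ variables in* (ii).

In case (ii), the number of rounds needed for a small error $\epsilon$ thus lies between $(c/\epsilon)^{2^{m-1}}$ and $(C/\epsilon)^{2^{m-1}}$. In case (iii), a fixed accuracy needs $\Omega(N)$ rounds, the same order as collecting all data at one node. This extends the familiar diameter bound for consensus to every signature with a cycle.

### 4.1 Proof of Theorem 4.1

Each level changes only the box and leaves the rows as they are.

**Lemma 4.1** *The map $\pi_k$ has a constant value $\pi_k^*$ on $X_k$. Moreover,*
$$X_k=\{x\in B_k:Ax\le b\},\qquad\text{where }B_{k,v}:=B_{k-1,v}\cap(I_{k,v}+\pi^*_{k,v}).$$

*Proof* Let $x,x^*\in X_k$. Their optimality conditions and (1) give
$$0\ge\langle\nabla F_k(x)-\nabla F_k(x^*),x-x^*\rangle\ge|\pi_k(x)-\pi_k(x^*)|^2.$$
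Hence $\pi_k$ is constant on $X_k$, and $x_v\in I_{k,v}+\pi_{k,v}^*$ for all $v$.

Conversely, $I_{k,v}+\pi^*_{k,v}$ lies in the convex hull of $I_{k,v}\cup\{x_v^*\}$, on which $f_{k,v}\le f_{k,v}(x_v^*)$. Every point of $X_{k-1}\cap B_k$ therefore belongs to $X_k$. The formula follows by induction on $k$. □

Next we show that acyclicity gives a Hoffman bound [9] whose constant does not depend on the size of the system.

**Lemma 4.2** *Let $\Gamma$ be acyclic.*

(i) *Let $p\ge1$, and let $B$ be a box for which $X:=\{x\in B:Ax\le b\}$ is nonempty. Then*
$$\mathrm d_p(y,X)\le C\big(\mathrm d_p(y,B)+\|(Ay-b)_+\|_p\big)\qquad(y\in\mathbb R^N).$$

(ii) *There is $M$, depending only on $\Gamma,\Delta,L$, with the following property. For each $k\ge1$ and $x\in X_k$, there are multipliers $\mu_j\in[0,M]$ and a normal vector $\nu$ to $B_{k-1}$ at $x$ such that*
$$\nabla F_k(x)+A^\top\mu+\nu=0,\qquad\mu_j(Ax-b)_j=0\ \text{ for all }j.\tag{3}$$

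*Proof* (i) The normalization of the norms plays no role here. We use induction on the number of sorts, allowing an empty set of types, for which the claim is trivial. Since $\|Au\|_p\le C\|u\|_p$, we may assume that $y\in B$. Put $r:=\|(Ay-b)_+\|_p$.

The implication digraph has a vertex without outgoing arcs. By symmetry, let it be $(\sigma,-)$. Then all coefficients of variables of sort $\sigma$ are positive. Let $U$ be the set of these variables, and let $l_v:=\min B_v$.

Substitute $x_v=l_v$ for all $v\in U$. The reduced system is feasible, because lowering these coordinates preserves membership in $X$. Rows with no remaining variable therefore hold. Absorb rows with one remaining variable into the box. The other rows belong to an acyclic signature with fewer sorts.

The restriction $y'$ of $y$ to the remaining variables violates each reduced row by no more than $y$ violates the original row. In particular, its distance to the new box is at most $Cr$. By induction, the reduced system has a solution $x'$ with $\|x'-y'\|_p\le Cr$.

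Let $s\ge0$ be the vector of row violations at $(y_U,x')$, so that $\|s\|_p\le Cr$. For $v\in U$, put
$$x_v:=\max\Big\{l_v,\ y_v-\frac1{a_{\min}}\max_{j:\,a_{jv}\ne0}s_j\Big\},$$
where an empty maximum is $0$. Consider a row $j$. If all its variables in $U$ now equal $l_v$, the row holds by the choice of $x'$. Otherwise, one of them has decreased by at least $s_j/a_{\min}$ and none has increased, so the row again holds. Thus $(x_U,x')\in X$, and this point is within $Cr$ of $y$.

(ii) The partial derivatives of $F_k$ are bounded by $2L$ on $[-1,1]^N$. Apply (i) to $X_{k-1}$ with $p=1$, and let $M$ be $2L$ times the constant there. Then $x$ minimizes $u\mapsto F_k(u)+M\sum_j((Au-b)_j)_+$ over $B_{k-1}$. The subdifferential sum rule gives (3). □

We fix this $M$ in Algorithm 1. For admissible $p$, define
$$\psi(h)_v:=\kappa_v^{p-2}h_v^{p-1},$$
where $\kappa_v$ is the weight of the sort of $v$. For $p=2$, this means $\psi=\mathrm{Id}$. Testing monotonicity against such powers is an idea from the theory of completely accretive operators [5]. The next lemma is the only place where the upper bound uses balance.

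**Lemma 4.3** *Let $p$ be admissible. For every $h$ and every row $j$, the numbers $(Ah)_j$ and $(A\psi(h))_j$ have the same sign, and*
$$c\,|(Ah)_j|^{p-1}\le|(A\psi(h))_j|\le C\,|(Ah)_j|\max_{v:\,a_{jv}\neq0}|h_v|^{p-2}.$$

*Proof* The case $p=2$ is trivial, with $0^0:=1$. Otherwise, row $j$ has two variables $u,v$. Put $\chi:=|a_{ju}|/\kappa_u=|a_{jv}|/\kappa_v$, $\xi:=a_{ju}h_u$, and $\zeta:=a_{jv}h_v$. Then $(Ah)_j=\xi+\zeta$ and
$$(A\psi(h))_j=\chi^{2-p}(\xi^{p-1}+\zeta^{p-1})=\chi^{2-p}\int_{-\zeta}^{\xi}(p-1)t^{p-2}\,dt.$$
This gives the sign and the upper bound. Among intervals of a given length, the integral is smallest on the one centered at $0$, which gives the lower bound. □

The central estimate concerns one proximal step over an inexact box. The box need not contain any point that satisfies the rows.

**Lemma 4.4** *Let $\Gamma$ be acyclic and $p$ admissible. Let $D\subset[-1,1]^N$ be a box, and let $\eta_v$ be the Hausdorff distance between $D_v$ and $B_{k-1,v}$. Let $z\in D$, $\rho\ge1$, and $\tau\in(0,1]$, and let $y$ minimize* (2) *over $D$. Put*
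$$d:=\mathrm d_p(z,X_k),\qquad\varepsilon:=\rho^{-1/2}+\|\eta\|_p^{1-1/p}.$$
*Then, with $C$ independent of $\tau$,*
$$\mathrm d_p(y,X_k)\le C\tau^{1/p}d+C_\tau\varepsilon,\qquad\|y-z\|_p\le Cd+C_\tau\varepsilon.$$

*Proof* Choose $x\in X_k$ with $\|z-x\|_p=d$, and take $\mu,\nu$ from (3). Put $h:=y-x$, $s:=Ay-b$, and $\lambda_j:=H_\rho'(s_j)$. There is a normal vector $\hat\nu$ to $D$ at $y$ such that
$$\nabla F_k(y)+A^\top\lambda+\tau(y-z)+\hat\nu=0.\tag{4}$$
By (3) and (4), the entries of $\nu$ and $\hat\nu$ are bounded by $C$. Subtract (3) from (4), take the inner product with $\psi(h)$, and divide by $N$. We bound the four resulting terms from below.

*Objective.* By (1) and the nonexpansivity of $\pi_{k,v}$, this term is at least $c\|\pi_k(y)-\pi_k^*\|_p^p$.

*Boxes.* If $\hat\nu_v>0$, then $y_v=\max D_v$, and so $h_v\ge-\eta_v$. If $\nu_v>0$, then $x_v=\max B_{k-1,v}$, and so $h_v\le\eta_v$. Negative entries are treated symmetrically. Thus $(\hat\nu_v-\nu_v)\psi(h)_v\ge-C\eta_v^{p-1}$, and this term is at least $-C\|\eta\|_p^{p-1}$.

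*Rows.* Put $t_j:=(A\psi(h))_j$. We have $(Ah)_j\ge s_j$, with equality if $\mu_j>0$. We apply Lemma 4.3 in three cases.

- If $s_j\le0$, then $\lambda_j=0$, and either $\mu_j=0$ or $t_j\le0$. Hence $(\lambda_j-\mu_j)t_j\ge0$.
- If $s_j\ge(M+1)/\rho$, then $\lambda_j-\mu_j\ge1$ and $t_j\ge cs_j^{p-1}$. Since $s_j\le(Ah)_j\le C$, we get $(\lambda_j-\mu_j)t_j\ge cs_j^p$.
- If $0<s_j<(M+1)/\rho$, then $t_j\ge0$, and
$$(\lambda_j-\mu_j)t_j\ge-\mu_jt_j\ge-C\rho^{-1}\max_{v:\,a_{jv}\ne0}|h_v|^{p-2}.$$

By the degree bound, the row term is therefore at least
$$c\|s_+\|_p^p-C\rho^{-p}-C\rho^{-1}\|h\|_p^{p-2}.$$

*Proximal term.* Write $y-z=h+(x-z)$. By Hölder's inequality, this term is at least $\tau\big(c\|h\|_p^p-Cd\|h\|_p^{p-1}\big)$.

The four terms sum to zero. Use Young's inequality to absorb the expressions containing $\|h\|_p^{p-1}$ and $\|h\|_p^{p-2}$ into $c\tau\|h\|_p^p$. This yields
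$$\|\pi_k(y)-\pi_k^*\|_p^p+\|s_+\|_p^p+\tau\|h\|_p^p\le C\tau d^p+C_\tau\varepsilon^p.\tag{5}$$
The second assertion follows from (5) and $\|y-z\|_p\le\|h\|_p+d$.

The distance to a nonempty intersection of two intervals is the larger of the two distances. Hence
$$\mathrm d_p(y,B_k)\le\|\eta\|_p+\|\pi_k(y)-\pi_k^*\|_p.$$
Also $\|\eta\|_p\le2\varepsilon$, because $\eta_v\le2$. Lemmas 4.1 and 4.2(i), together with (5), now give the first assertion. □

*Proof of Theorem 4.1* Fix $\tau$ so that $C\tau^{1/p}\le1/8$ in Lemma 4.4. Consider step $i$ of level $k$, and let $z'$ be its result. Then $\|z'-y\|_2\le2^{-R_i}\|z-y\|_2$.

If $p=2$, take $R_i$ to be a sufficiently large constant. The second estimate of Lemma 4.4 gives $\|z'-y\|_2\le d/8+C\varepsilon$. If $p>2$, take $R_i:=pi/2$. All points lie in $[-1,1]^N$, so
$$\|z'-y\|_p\le2^{1-2/p}\|z'-y\|_2^{2/p}\le2\cdot2^{-i}.$$
In both cases, with $\alpha:=1-1/p$,
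$$\mathrm d_p(z',X_k)\le\tfrac14\mathrm d_p(z,X_k)+C\big(2^{-i}+\|\eta\|_p^\alpha\big).$$
Iterating over $i$ shows that the point $z^k$ at the end of level $k$ satisfies
$$\mathrm d_p(z^k,X_k)\le C\big(2^{-n}+\|\eta\|_p^\alpha\big).\tag{6}$$

Let $\eta^k_v$ be the Hausdorff distance between $D_v$ and $B_{k,v}$ after step (b), with $\eta^0=0$. The endpoints of an intersection of intervals are maxima or minima of endpoints. Therefore
$$\eta^k_v\le\max\big\{\eta_v^{k-1},\,|\pi_{k,v}(z_v^k)-\pi_{k,v}^*|\big\},$$
and so $\|\eta^k\|_p\le\|\eta^{k-1}\|_p+\mathrm d_p(z^k,X_k)$.

Put $e_0:=0$ and $e_k:=\max\{\|\eta^k\|_p,\mathrm d_p(z^k,X_k)\}\le2$. By (6), there is a constant $K\ge1$, independent of $k$, such that $e_k\le K(2^{-n}+e_{k-1}^\alpha)$. Since $p\alpha=p-1$, induction gives
$$e_k\le(2K)^p\,2^{-n\alpha^{k-1}}.$$
Finally, step $i$ takes at most $CR_i2^i$ rounds. Summing over $i$ and $k$ gives the stated counts. □

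**Remark 4.1** The case $p=2$ extends in two directions.

(a) A level may contain coupled terms $\frac12(\langle a,x\rangle-b)_+^2$, as in generalized convex feasible sets [7]. Suppose that the violations are at most a fixed $R\ge1$ on the cube. For each term, introduce a variable $t\in[-1,1]$ of a new sort, the row $\langle a,x\rangle-Rt\le b$, and the summand $R^2t_+^2/2$. Neither vertex of the new sort lies on a cycle. The theorem thus applies whenever the hard and soft rows together have bounded degree and an acyclic signature.

(b) A row may be replaced by $g_j(x)\le0$, where $g_j$ is a convex function of the same variables with an $L$-Lipschitz gradient. Its partial derivatives must have the signs prescribed by the type and moduli in $[a_{\min},a_{\max}]$. The proof of Lemma 4.2 is unchanged, and $\Lambda$ remains $O(\rho)$. In Lemma 4.4, put $s_j:=g_j(y)$ and $t_j:=g_j(y)-g_j(x)$. Convexity gives $\langle\lambda_j\nabla g_j(y)-\mu_j\nabla g_j(x),h\rangle\ge(\lambda_j-\mu_j)t_j$, and the same three cases apply.

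### 4.2 Proof of Theorem 4.2

**Upper bounds.** For (ii), take $p=2$ and the largest $n$ permitted by $T$ rounds. Theorem 4.1 gives the error $C(Cm/T)^{1/2^{m-1}}$. If no $n\ge1$ is permitted, the same estimate holds for any point of $B_0$. The claim follows because $m^{1/2^{m-1}}\le2$.

For (i), choose an even $p$ with $(1-1/p)^{m-1}>\theta$. For large $T$, we can take $2^n\ge c_{m,\theta}T/\log T$, and we use $\mathrm d_2\le\mathrm d_p$. For (iii), output any point of $B_0$.

**Pairs of instances.** Each lower bound uses two instances that differ only in the interval of one variable, called the *root*. Let $x^+$ and $x^-$ be their unique solutions, and let $U$ be a set of variables at graph distance greater than $T$ from the root.

For any fixed random bits, the outputs on $U$ agree in the two instances. By the triangle inequality, the expected error on one of the instances is at least
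$$\frac12\Big(\frac1N\sum_{v\in U}|x_v^+-x_v^-|^2\Big)^{1/2}.\tag{7}$$

All rows below have right-hand side $0$. A *dummy* is a variable with interval $\{0\}$ that occurs in one row. By filling unused positions with new dummies, we can write a row on any chosen positions of a type. Dummies are omitted from the notation. All variables other than the dummies and the root have the interval $[-1,1]$.

**Lower bound in (iii).** An arc $(\sigma,e)\to(\sigma',e')$ arising from positions $i,i'$ provides the row
$$e'x'\ge|a_i/a_{i'}|\,ex.$$
The same positions in reverse order give the arc $(\sigma',-e')\to(\sigma,-e)$ with the reciprocal ratio. Hence there is a directed cycle whose ratios have product $g\ge1$. Following it with new variables produces a chain of rows whose end variables $x,x'$ have the same sort and satisfy $ex'\ge g\,ex$, for a fixed sign $e$.

Attach $T$ such chains in series to the root. Continue with a complete binary tree of depth $t:=\lceil\log_2T\rceil$ whose edges are such chains. Every variable occurs in at most three rows. There are at most $CT$ variables and at least $T$ leaves, all farther than $T$ from the root.

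Let $F_m(x)=|x|^2/2$, and let the other levels be zero. If the root has the interval $\{0\}$, the solution is $0$. Now give it the interval $\{e\gamma g^{-T-t}\}$, where $\gamma>0$ is a small constant. The point at which all rows are equalities lies in $[-1,1]^N$, so this instance is feasible. Every feasible point has $ex_v\ge\gamma$ at every leaf. Thus (7) is at least $c$.

**Circuits.** For (i) and (ii), a perturbation has to be transmitted through rows that are kept active by the objectives. This is possible as long as their multipliers stay nonnegative, so we track values and multipliers together.

A *circuit* is built from the root by adding variables one at a time. Each new variable $v$ *owns* $o_v\in\{1,2\}$ new rows, which involve $v$ and older variables. Given a value for the root, the *value* $w_v$ is defined by making these rows equalities. When $o_v=2$, both rows will give the same value.

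Let $W$ be a set of consecutively added variables, and let $J(W)$ be the set of rows they own. Given numbers $\beta_v$ with $|\beta_v|\le L|w_v|$, we solve
$$\beta_v+\sum_{j\in J(W)}a_{jv}\lambda_j=0\qquad(v\in W)\tag{8}$$
from the newest variable to the oldest. The *load* of $v$ is $\phi_v:=\beta_v+\sum a_{jv}\lambda_j$, where the sum is over rows owned by newer variables of $W$. For each row $j$ owned by $v$, we put $\lambda_j:=-\phi_v/(o_va_{jv})$.

Such a row passes the load $-(a_{ju}/a_{jv})\phi_v/o_v$ to each older variable $u$ in it. The factor $-a_{ju}/a_{jv}$ is also the coefficient of $w_u$ in the formula for $w_v$. Thus loads travel backward with the same factors with which values travel forward, except that they are halved where $o_v=2$.

**Lemma 4.5** *There are a sort $\sigma$ and circuit blocks of bounded size, with inputs and output of sort $\sigma$, as follows. Let $\phi$ denote the load of the output.*

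(i) *A copy block has one input of value $u$ and an output of value $u$. It passes to its input a load of modulus at most $|\phi|+C|u|$.*

(ii) *If $\Gamma$ is not balanced, there is a constant $g\ge2$ and a merge block with two inputs of common value $u$ and an output of value $gu$. It passes to each input a load of modulus at most $(g/2)|\phi|+C|u|$.*

*Inside a block, values have modulus at most $C|u|$ and multipliers have modulus at most $C(|\phi|+|u|)$. Each input occurs in one row of the block, and every other variable in at most two.*

*Proof* The terms $\beta_v$ inside a block of bounded size contribute at most $C|u|$. It therefore suffices to identify the factors.

A copy block exists for every sort that occurs in a type, say in position 1. Use the rows whose equalities are $a_1u+a_2x=0$ and $a_1u'+a_2x=0$. The output is $u'=u$, and the total factor is $1$.

Suppose that some type has length at least 3, and put $\sigma:=\sigma_3$. For inputs $u,u'$, use
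$$a_1x+a_3u=0,\qquad a_2y+a_3u'=0,\qquad a_1x+a_2y+a_3z=0.$$
The output is $z=u+u'$, and the factor to each input is $1$. This gives (ii) with $g=2$.

Suppose instead that all types have length 2. Regard each type as an edge between sorts, with factor $-a_1/a_2$ in one direction and its reciprocal in the other. If every closed walk had a product of modulus 1, products along walks would define weights that make $\Gamma$ balanced. So there is a closed walk, based at some sort $\sigma$, whose product has modulus different from 1.

Reverse this walk if necessary and repeat it an even number of times to obtain a product $g\ge2$. Follow the resulting walk from each of the two inputs, and let the two chains share their last variable. That variable owns two rows, so each input receives the factor $g/2$. □

**Lemma 4.6** *Let $\Gamma$ be not balanced, $\gamma>0$, and $m,T\ge1$. There is a circuit with $N\le C2^mT$ variables, each in at most three rows, whose added variables form consecutive layers $W_1,\dots,W_m$ such that:*

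(a) *all values satisfy $|w_v|\le C\gamma$;*

(b) *for each $W=W_k$ and all $\beta_v$ with $|\beta_v|\le L|w_v|$, the solution of* (8) *constructed above satisfies $|\lambda_j|\le C\gamma$;*

(c) *at least $cN$ variables are farther than $T$ from the root and have value at least $c\gamma T^{-1/2^{m-1}}$.*

*For $m=1$, the statement holds for every signature.*

*Proof* Let $N_1$ be the power of two with $T\le N_1<2T$, and give the root the value $\delta_1:=\gamma/N_1$. Layer 1 consists of $2N_1$ copy blocks in series. The outputs of the last $N_1$ blocks are its *terminals*. All loads in this layer have modulus at most $CN_1\delta_1=C\gamma$.

Suppose that layer $k-1$ has $N_{k-1}=2^{k-2}N_1$ terminals of common value $\delta_{k-1}\in[\delta_1,\gamma]$. Let $d\ge0$ be the largest integer with
$$g^{2d}\delta_{k-1}\le\gamma.\tag{9}$$
Since $2^d\le\gamma/\delta_1=N_1$, the terminals can be split into groups of size $2^d$. Feed each group into a complete binary tree of merge blocks of depth $d$. Its output has the value
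$$\delta_k:=g^d\delta_{k-1}\in[\delta_1,\gamma].$$
Attach $2^{d+1}$ copy blocks in series to each tree. Their outputs are the $N_k=2N_{k-1}$ terminals of layer $k$. This construction satisfies (a) and the degree bound.

Along these copy blocks, loads have modulus at most $C2^d\delta_k$. Each of the $d$ merge steps multiplies the bound by $g/2\ge1$ and adds at most $C\delta_k$. All loads in layer $k$ are therefore bounded by
$$C(2^d+d)(g/2)^d\delta_k\le2Cg^d\delta_k=2Cg^{2d}\delta_{k-1}\le2C\gamma.$$
This proves (b).

Layer $k$ has at most $CN_k$ variables, including its dummies, so $N\le CN_m$. Every path from the root to a terminal crosses the first $N_1$ copy blocks and is therefore longer than $T$. For $m=1$, (c) now follows from $\delta_1\ge\gamma/(2T)$.

For $m\ge2$, the maximality of $d$ in (9) gives $\delta_k^2\ge\gamma\delta_{k-1}/g^2$. Equivalently,
$$\frac{g^2\delta_k}\gamma\ge\Big(\frac{g^2\delta_{k-1}}\gamma\Big)^{1/2}.$$
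Since $g^2\delta_1/\gamma\ge1/T$, we obtain $\delta_m\ge\gamma g^{-2}T^{-1/2^{m-1}}$, which proves (c). □

**Lower bounds in (ii) and (i).** Put $\mu_0:=1/(3a_{\max})$. Take the circuit of Lemma 4.6, with the constant $\gamma$ so small that $|w_v|<1/3$ and $|\lambda_j|\le\mu_0$. Give the root the interval $\{+\delta_1\}$ in one instance and $\{-\delta_1\}$ in the other. For $v\in W_k$, define
$$r_v:=\mu_0\sum_{j\in J(W_k)}a_{jv}\in[-1,1],\qquad f_{k,v}(t):=\tfrac12(t-r_v)^2.\tag{10}$$
All other summands are zero.

Fix one of the two signs. The point $\pm w$ satisfies every row with equality and belongs to $X_0$. Solve (8) on $W_k$ with $\beta_v:=f_{k,v}'(\pm w_v)-f_{k,v}'(0)$. Since $f_{k,v}'(0)=-r_v$, we get
$$f_{k,v}'(\pm w_v)+\sum_{j\in J(W_k)}a_{jv}(\mu_0+\lambda_j)=0\quad(v\in W_k),\qquad\mu_0+\lambda_j\ge0.$$
These are the optimality conditions for minimizing $F_k$ over the variables in $W_k$, subject only to the rows in $J(W_k)$, with the older variables fixed at $\pm w$. The minimizer is unique because each summand is strictly convex near $\pm w_v$.

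Since $\pm w\in X_0$, induction on $k$ gives
$$X_k=\{x\in X_0: x_v=\pm w_v\text{ for all }v\in W_1\cup\dots\cup W_k\}.$$
In particular, $X_m=\{\pm w\}$. Lemma 4.6(c) and (7) give the lower bound in (ii). For (i), use one layer and let all later levels be zero. □

Adding $x_v^2/2$ to $F_m$ for every variable that is already fixed on $X_{m-1}$ changes no solution. The lower bounds therefore also hold when the last objective is required to be strongly convex, as in [12].

### 4.3 Application to network utility maximization (NUM)

Consider sources $s$ with rates $x_s\in[0,2]$ and links $l$ with capacities $b_l\ge0$. The total rate of the sources using link $l$ must not exceed $b_l$. Each source uses at most $\Delta$ links, where $\Delta\ge3$, and each link carries at most $q$ sources. Sources communicate only with their own links.

Source $s$ has private demands $r_{1,s},\dots,r_{m-1,s}\in[0,2]$, in order of priority, and a private weight $\omega_s\in[1,3]$. The levels are
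$$F_k(x):=\frac12\sum_s(r_{k,s}-x_s)_+^2\quad(k<m),\qquad F_m(x):=-\sum_s\omega_s\log(1+x_s).\tag{11}$$
For $m=2$, this is the NUM problem with compoundable constraints of [12, Subsection 4.2], with equal demand weights and normalized data.

**Corollary 4.1** *For problem* (11), *the optimal worst-case root-mean-square error of the rates after $T$ rounds lies*

- *between $cT^{-1/2^{m-1}}$ and $CT^{-1/2^{m-1}}$ if $q\ge3$;*
- *between $cT^{-1}$ and $C_{m,\theta}T^{-\theta}$, for every $\theta\in(0,1)$, if $q=2$.*

*Apart from the indicated subscripts, the constants depend only on $\Delta$ and $q$.*

*Proof* Use the variables $x_s-1\in[-1,1]$. Links with one source are absorbed into the box in one round. The signature has one sort and all coefficients equal to 1. It is acyclic, and it is balanced exactly when $q=2$.

Multiply $F_m$ by 9 and extend its summands quadratically outside $[-1,1]$. All summands then belong to $\mathcal F_{27}$, and Theorem 4.2 gives the upper bounds.

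For the lower bounds, interpret the rows of the circuit as links, and absorb the dummies and the root into the capacities. The two instances then differ in a single capacity. In (10) we have $r_v\in\{1/3,2/3,1\}$. The argument following (10) uses only these properties of $f_{k,v}$:

- it is convex, and strictly convex near $\pm w_v$;
- $f_{k,v}'(0)=-r_v$;
- $|f_{k,v}'(t)-f_{k,v}'(0)|\le L|t|$ on $[-1,1]$.

For $k<m$, give $v\in W_k$ the demand $1+r_v$ in tier $k$, and set all other demands to zero. The resulting summand $\frac12(r_v-t)_+^2$ has these properties because $|w_v|<1/3$.

For $v\in W_m$, put $\omega_v:=3r_v$. After multiplying $F_m$ by $2/3$, the summand is $-2r_v\log(2+t)$, which also has these properties. All other rates are already fixed on $X_{m-1}$, so their weights do not matter. For $q=2$, only the first layer is used. □

The output can be made to satisfy the capacities exactly in two more rounds. Each source multiplies its rate by the smallest ratio of capacity to load among its overloaded links, if it has any. Its rate falls by at most the largest overload on its route, so the error grows by at most a constant factor.

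Very few tiers suffice to remove almost all benefit of locality. For $q\ge3$ and $m=1+\lceil\log_2\log_2T\rceil$, the lower bound is a positive constant, on networks with $N=\Theta(T\log T)$ sources. Thus, with $\log_2\log_2N+O(1)$ levels, some fixed accuracy requires $\Omega(N/\log N)$ rounds.

## 5 Conclusion and future work

We classified the sparse linear signatures for which separable convex hierarchies satisfying Assumption 3.1 can be solved in a number of rounds independent of the network size. This is possible exactly for acyclic signatures. For these, each additional level squares the number of rounds, unless the signature is balanced, in which case the depth does not affect the exponent. Algorithm 1 attains the optimal exponent in both cases. The same laws govern bounded-degree NUM with tiers of rate demands.

Several questions remain. In the balanced case, our bounds differ by a factor $T^{o(1)}$. Our error is an average over agents, and the error of the worst agent may obey different laws. We have not optimized the dependence on the degree or treated asynchronous communication. Finally, the results do not cover arbitrary nonexpansive mappings, or levels given by paramonotone operators that are not gradients. It would be useful to know whether a similar classification holds for them.
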